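\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\vp}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\var}{var}
\newcommand{\nva}{n_{\mathrm{A}}}
\newcommand{\nvl}{n_{\mathrm{L}}}
\newcommand{\oracle}{\mathcal{O}_{01}}
\newcommand{\scheme}{\mathcal{S}_{01}}
\newcommand{\algo}{\mathcal{A}_{01}}
\newenvironment{prf}{\noindent\textbf{Proof:}\ }{\hfill$\square$\par\medskip}

\begin{document}
\pagestyle{headings}

\title{A short proof of the square-root bound\\for computing maximal autarkies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  An autarky for a clause-set $F$ is a partial assignment that leaves each
  clause either satisfied or untouched. Kullmann and Marques-Silva gave an
  algorithm for finding a maximal autarky with at most $2\lceil\sqrt n\,\rceil$
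  calls of an extended SAT oracle, where $n$ is the number of variables. The
  oracle returns a satisfying assignment or the variables of a resolution
  refutation. We give a short, self-contained proof of their theorem, including
  its refined bound. The proof follows one growing assignment to one fixed
  clause-set, and obtains maximality by comparing the run with an autarky that
  extends the final output. One update step of the algorithm has to be taken in
  the form which the original analysis assumes: we show that the bound fails
  for the step as printed in the arXiv version.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When looking for the reasons why a clause-set is unsatisfiable, one can ignore
all clauses satisfied by an \emph{autarky}, a partial assignment satisfying each
clause in which it assigns a variable. The notion is due to Monien and
Speckenmeyer \cite{MS85}; see \cite{KBK09} for a survey. A maximal autarky
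removes all such clauses at once, and it is natural to ask how many calls of a
SAT solver are needed to find one.

Let $F$ have $n(F)$ variables, of which $\nva(F)$ are assigned by some autarky
and $\nvl(F)$ by none, and let $s := \lceil\sqrt{n(F)}\,\rceil$. The main result
of Kullmann and Marques-Silva \cite[Theorem 27]{KMS15} is that their algorithm
$\algo$ finds a maximal autarky with at most
\[
  \min(s,\nva(F)) + \min(s,\nvl(F)) \le 2s
\]
calls of an oracle which returns a satisfying assignment or the variables of a
resolution refutation. The point is that the queries contain no cardinality
constraints. Each consists of an instantiation of a translation $t(F)$, together
with disjoint positive ``steering'' clauses. We give a simpler proof, for the
same oracle, translation, steering clauses and bound.

One step of the algorithm needs a correction. After an unsatisfiable query,
\cite[Definition 23]{KMS15} \emph{crosses out} certain variables of the
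translation, whereas the analysis there describes the result of \emph{setting
them to $0$}. We set them to $0$, and Example~\ref{exp:printed} shows that with
crossing out the bound is false. All references to \cite{KMS15} are to the arXiv
version; we have not compared the proceedings version.

\paragraph{The two approaches.}

The only earlier proof known to us is that of \cite{KMS15}. It works with a
family $t_W$ of relativised translations and the correspondence between their
solutions and autarkies (Lemma 13 there). It relates the largest autarky
variable-set of a query to that of the translated clause-set (Lemma 20,
Corollaries 21 and 22). An induction (Lemma 24, extending Lemma 16) then
identifies every query as the translation of a reduced input, and every
intermediate result as a maximal autarky for a restriction of the input.

We do not interpret the intermediate states in terms of $F$ at all. A run just
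builds an assignment $\sigma$ to the variables of $t(F)$, which is decoded once,
at the end. Correctness comes from two observations.
\begin{enumerate}
\item Filled up with zeros, $\sigma$ always satisfies $t(F)$. This shows both
  that every call makes progress and that the output $\vp$ is an autarky.
\item For maximality, only autarkies $\alpha \supseteq \vp$ matter. Such an
  $\alpha$ agrees in advance with every value adopted from a satisfiable call,
  and so these calls need no analysis. As a consequence the translation of
  $\alpha$ is an autarky for every query, and no refutation can touch it.
\end{enumerate}

\paragraph{Related literature.}

Searching for autarkies through a SAT encoding goes back to Liffiton and
Sakallah \cite{LS08}. The translation $t$ is from Marques-Silva et al.\
\cite{MIMML14}, and the extended oracle is from Kullmann \cite{Ku01}. We keep
three ingredients of the original proof, and prove each in the form needed:
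refutations avoid autarkies (\cite[Lemma 3.13]{Ku00}); solutions of $t(F)$
yield autarkies for $F$, and these yield autarkies for $t(F)$ (\cite{MIMML14},
\cite[Lemma 20]{KMS15}); and every call shortens all steering clauses or removes
one (\cite[Lemma 26]{KMS15}). Our argument for the second ingredient pulls an
autarky back along a map of literals, an idea familiar from homomorphisms of
clause-sets; see Szeider \cite{Sz03}.

\paragraph{Overview.}

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:oracle}
and~\ref{sec:trans} treat the oracle and the translation, with one lemma each.
Section~\ref{sec:alg} analyses the algorithm and proves
Theorem~\ref{thm:main}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \cite{KMS15}. A literal is a variable $v$ (positive)
or its complement $\ol v$ (negative). A clause is a finite set of literals
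without a complementary pair, and a clause-set is a finite set of clauses. We
write $\bot$ for the empty clause, $\top$ for the empty clause-set, and
$\var(F)$ for the set of variables occurring in $F$. Let $n(F) := |\var(F)|$ and
$c(F) := |F|$.

A partial assignment $\vp$ maps a finite set $\var(\vp)$ of variables to
$\set{0,1}$, and $\vp(\ol v) := 1 - \vp(v)$. It \emph{touches} a clause if it
assigns one of its variables, and \emph{satisfies} it if it makes one of its
literals true. The clause-set $\vp * F$ arises from $F$ by deleting the
satisfied clauses and removing the false literals from the others.

We call $\vp$ an \emph{autarky} for $F$ if it satisfies all clauses of $F$ that
it touches. A \emph{maximal autarky} is one which is maximal under inclusion
among the autarkies $\vp$ with $\var(\vp) \sse \var(F)$.

\begin{definition}\label{def:nval}
  Let $\nva(F)$ be the number of variables of $F$ assigned by at least one
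  autarky for $F$, and let $\nvl(F) := n(F) - \nva(F)$.
\end{definition}

The variables counted by $\nvl(F)$ are those of the ``lean kernel''
(\cite[Section 2]{KMS15}), a notion we shall not need. A maximal autarky $\vp$
assigns exactly $\nva(F)$ variables, by composition of autarkies (\cite{Ok99}):
if we extend $\vp$ by the values of an autarky $\alpha$ outside $\var(\vp)$, we
get an autarky, since a touched clause is satisfied by $\vp$ if $\vp$ touches
it, and by the added values otherwise.

\section{The oracle}
\label{sec:oracle}

Clauses $C, D$ which clash in exactly one pair $x \in C$, $\ol x \in D$ have the
\emph{resolvent} $(C \sm \set x) \cup (D \sm \set{\ol x})$. A \emph{tree
refutation} of a clause-set $G$ is a binary tree of clauses with root $\bot$,
whose leaves (the \emph{axioms}) belong to $G$, and in which every inner node is
the resolvent of its children. Only unsatisfiable clause-sets have one.

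\begin{definition}\label{def:oracle}
  On a satisfiable input $G$, an \textbf{extended SAT oracle} $\oracle$ answers
  $(1,\psi)$, where $\psi$ satisfies all clauses of $G$ and
  $\var(\psi) \sse \var(G)$. On an unsatisfiable input it answers $(0,V)$, where
  $V$ is the set of variables in the axioms of some tree refutation of $G$.
\end{definition}

Nothing is assumed about which assignment or refutation is chosen.

\begin{lemma}[\cite{Ku00}]\label{lem:oracle}
  If $\oracle(G) = (0,V)$ and $\beta$ is an autarky for $G$, then
  $V \cap \var(\beta) = \es$.
\end{lemma}
\begin{prf}
We show by induction that $\beta$ satisfies every node whose subtree has a
touched axiom. This suffices, as the root $\bot$ is not satisfied. For leaves it
is the autarky property. Consider the resolvent of $C \ni x$ and $D \ni \ol x$,
with a touched axiom in the subtree of $C$, say. Then $C$ has a true literal,
which passes to the resolvent unless it is $x$. If it is $x$, then the subtree
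of $D$ also has a touched axiom, namely one containing $\ol x$. So $D$ has a
true literal, which is not $\ol x$ and thus passes to the resolvent.
\end{prf}

\section{The translation}
\label{sec:trans}

\begin{definition}[\cite{MIMML14,KMS15}]\label{def:trans}
  For each $v \in \var(F)$ take two new variables $t(v), t(\ol v)$, and call
  $(v, t(v), t(\ol v))$ the \textbf{triple} of $v$. The clause-set $t(F)$
  consists of
  \begin{itemize}
  \item for each $C \in F$ and $x \in C$, the \textbf{autarky clause}
    \[ C_x := \set{\ol{t(\ol x)}} \cup \set{t(y) : y \in C \sm \set x}; \]
  \item for each $v \in \var(F)$, the four \textbf{local clauses}
    \[ \set{\ol{t(v)}, \ol{t(\ol v)}}, \quad \set{\ol v, t(v), t(\ol v)}, \quad
       \set{\ol{t(v)}, v}, \quad \set{\ol{t(\ol v)}, v}. \]
  \end{itemize}
\end{definition}

A partial assignment satisfies the local clauses of $v$ iff it gives the triple
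of $v$ one of the values
\begin{equation}\label{eq:patterns}
  (0,0,0), \qquad (1,1,0), \qquad (1,0,1),
\end{equation}
which stand for ``unassigned'', ``true'' and ``false''. Accordingly, for
$\sigma$ satisfying $t(F)$, let $t^{-1}(\sigma)$ assign exactly the
$v \in \var(F)$ with $\sigma(v) = 1$, giving them the value $\sigma(t(v))$. It
makes a literal $x$ true iff $\sigma(t(x)) = 1$. Conversely, for a partial
assignment $\alpha$ with $\var(\alpha) \sse \var(F)$, let $t(\alpha)$ give the
value $(1, \alpha(v), \alpha(\ol v))$ to the triple of each
$v \in \var(\alpha)$, and assign nothing else.

\begin{lemma}[\cite{MIMML14,KMS15}]\label{lem:trans}
  Let $F$ be a clause-set.
  \begin{enumerate}
  \item If $\sigma$ satisfies $t(F)$, then $t^{-1}(\sigma)$ is an autarky
    for $F$.
  \item If $\alpha$ is an autarky for $F$ with $\var(\alpha) \sse \var(F)$, then
    $t(\alpha)$ is an autarky for $t(F)$.
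  \end{enumerate}
\end{lemma}
\begin{prf}
For Part 1, the clause $C_x$ says that if $t^{-1}(\sigma)$ makes $x$ false, then
it makes another literal of $C$ true.

For Part 2, touched local clauses are satisfied by \eqref{eq:patterns}. The
clause $C_x$ arises from $C$ by replacing each literal $y$ by $t(y)$ or
$\ol{t(\ol y)}$. Under $t(\alpha)$ both have the value $\alpha(y)$, and both are
unassigned if $y$ is. So $t(\alpha)$ touches, or satisfies, $C_x$ exactly when
$\alpha$ touches, or satisfies, $C$.
\end{prf}

\section{The algorithm}
\label{sec:alg}

We state the scheme of \cite[Definition 23]{KMS15}, with the correction in Step
2(b). Instead of updating $t(F)$ in place, we collect the values applied to it
in one assignment $\sigma$.

\begin{definition}\label{def:alg}
  Let $F$ be a clause-set, and let $P$ be a set of non-empty positive clauses
  (the \textbf{steering clauses}) with $\var(P) = \var(F)$. The algorithm
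  $\scheme(F,P)$ is as follows.
  \begin{enumerate}
  \item Let $\sigma$ be the empty assignment.
  \item While $P \ne \top$:
    \begin{enumerate}
    \item Call $\oracle$ on $(\sigma * t(F)) \cup P$.
    \item On answer $(0,V)$, let $U$ be the set of $v \in \var(F)$ whose triple
      meets $V$. \textbf{Reject} these variables: extend $\sigma$ by $0$ on
      their triples.
    \item On answer $(1,\psi)$, let $U$ be the set of $v \in \var(F)$ with
      $\psi(v) = 1$. \textbf{Accept} these variables: extend $\sigma$ by the
      values of $\psi$ on their triples.
    \item Let $P := \set{B \sm U : B \in P} \sm \set{\bot}$.
    \end{enumerate}
  \item Return $\vp := t^{-1}(\sigma)$.
  \end{enumerate}
\end{definition}

Call a variable of $F$ \emph{open} as long as it is neither accepted nor
rejected. At each call, $\var(P)$ is the set of open variables. The query
involves only their triples and contains all their local clauses. So the
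extensions of $\sigma$ are well defined, and an answer $\psi$ gives each open
triple one of the values \eqref{eq:patterns}. At the end no variable is open,
and $\vp$ assigns exactly the accepted ones.

\begin{lemma}\label{lem:zero}
  Every satisfiable call shortens all clauses of $P$, and every unsatisfiable
  call removes at least one. The algorithm terminates, and $\vp$ is an autarky
  for $F$.
\end{lemma}
\begin{prf}
We claim that \emph{$\sigma$, filled up with zeros, always satisfies $t(F)$}.
This holds initially, since each clause of $t(F)$ has a negative literal.
Rejecting does not change the filled-up assignment. Accepting changes it to
$\sigma \cup \psi$, because by \eqref{eq:patterns} $\psi$ is zero on the triples
that stay open. And $\sigma \cup \psi$ satisfies $t(F)$, because $\psi$
satisfies the query. This proves the claim.

In particular $\sigma * t(F)$ is always satisfiable. So a refutation of the
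query has an axiom $B \in P$, and then $B \sse U$. A satisfying assignment of
the query, on the other hand, yields $B \cap U \ne \es$ for all $B \in P$. Hence
the algorithm terminates. At that point $\sigma$ assigns all triples, so it
satisfies $t(F)$, and Lemma~\ref{lem:trans}, Part 1, applies.
\end{prf}

\begin{lemma}\label{lem:max}
  The autarky $\vp$ is maximal.
\end{lemma}
\begin{prf}
Otherwise some autarky $\alpha \supseteq \vp$ with $\var(\alpha) \sse \var(F)$
assigns a rejected variable. Consider the first call leading to the rejection of
a variable of $\alpha$, and let $(0,V)$ be its answer. At this call $\sigma$ and
$t(\alpha)$ agree wherever both are defined: a common triple belongs to an
accepted variable, and there both equal $t(\vp)$.

By Lemma~\ref{lem:trans}, Part 2, $t(\alpha)$ is an autarky for $t(F)$. It
remains one for $\sigma * t(F)$, since $\sigma$ falsifies none of its true
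literals. It is also one for the positive clause-set $P$, since it sets no
variable of $F$ to $0$. By Lemma~\ref{lem:oracle}, $V$ meets no triple of a
variable of $\alpha$. So no variable of $\alpha$ is rejected after this call, a
contradiction.
\end{prf}

It remains to count the calls.

\begin{theorem}[{\cite[Theorem 27]{KMS15}}]\label{thm:main}
  Let $F$ be a clause-set and $s := \lceil\sqrt{n(F)}\,\rceil$. Let $P'$ be any
  partition of $\var(F)$ into at most $s$ non-empty blocks of size at most $s$;
  one such partition can be found in linear time. For every extended SAT oracle,
  the algorithm $\algo(F) := \scheme(F,P')$, with $\scheme$ as in
  Definition~\ref{def:alg}, returns a maximal autarky for $F$ after at most
  \[ \min(s,\nva(F)) + \min(s,\nvl(F)) \le 2s \]
  calls. More generally, for every $P$ as in Definition~\ref{def:alg} with
  clauses of length at most $p$, the algorithm $\scheme(F,P)$ does so after at
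  most $\min(p,\nva(F)) + \min(c(P),\nvl(F))$ calls.
\end{theorem}
\begin{prf}
By Lemmas~\ref{lem:zero} and~\ref{lem:max} the output is a maximal autarky, so
$\nva(F)$ variables are accepted and $\nvl(F)$ are rejected. By
Lemma~\ref{lem:zero} there are at most $p$ satisfiable calls, each accepting a
new variable, and at most $c(P)$ unsatisfiable calls, each rejecting a new
variable. This gives the general bound, and with it the bound for $P'$. To find
a partition, cut a list of the $n(F) \le s^2$ variables into consecutive pieces
of length $s$, the last one possibly shorter.
\end{prf}

The two examples below are not part of the proof. The first shows that the
factor $2$ cannot be lowered for this algorithm.

\begin{example}\label{exp:tight}
  Let $P'$ consist of $s \ge 1$ blocks of size $s$, one of which is $B_0$. Let
  $F$ consist of $\set v$ for all $s^2$ variables $v$, and of $\set{\ol v}$ for
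  those outside $B_0$. For $v \notin B_0$ the autarky clauses
  $\set{\ol{t(v)}}$, $\set{\ol{t(\ol v)}}$ and the local clause
  $\set{\ol v, t(v), t(\ol v)}$ resolve to $\set{\ol v}$. So each block
  $B \ne B_0$ has a refutation involving exactly the triples of $B$. The oracle
  may reject these blocks one by one, and then accept the variables of $B_0$ one
  by one, which takes $2s-1$ calls.
\end{example}

We now explain the correction. The relativised translation $t_W(G)$ of
\cite{KMS15} has the local clauses of the variables in $W$, and the clauses
$C_x$ for $C \in G$ and literals $x \in C$ over $W$, cut down to the triples of
$W$. The invariant in the proof of \cite[Lemma 24]{KMS15} requires that
rejecting $U$ turns $t_W(G)$ into $t_{W \sm U}(G)$. Setting the triples of $U$
to $0$ does exactly this: it deletes their local clauses and the clauses $C_x$
with $x$ over $U$, and cuts down the remaining clauses. The printed step instead
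erases all literals over these triples and drops the clauses that become empty.
A clause $C_x$ can then lose its negative literal and survive, so that a later
refutation need not use any steering clause.

\begin{example}\label{exp:printed}
  Let $s \ge 3$ and $n := s^2$, and consider
  \[
    F := \big\{ \set{v_i}, \set{\ol{v_i}} : 1 \le i \le s \big\} \cup
         \big\{ \set{v_{i-1}, v_i}, \set{v_{i-1}, \ol{v_i}} : s < i \le n \big\},
  \]
  with $\set{v_1,\dots,v_s} \in P'$. As in Example~\ref{exp:tight}, the first
  call may reject exactly this block. For $i > s$, erasing the triple of
  $v_{i-1}$ turns the autarky clauses
  \[
    \set{\ol{t(\ol{v_{i-1}})}, t(v_i)}, \qquad
    \set{\ol{t(\ol{v_{i-1}})}, t(\ol{v_i})}
  \]
  into $\set{t(v_i)}$ and $\set{t(\ol{v_i})}$. Together with the first local
  clause of $v_i$ these have a refutation, which rejects $v_i$ alone. So with
  the printed step the algorithm can make $1 + n - s > 2s$ calls.
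\end{example}

\section{Conclusion and outlook}
\label{sec:concl}

We have proved the bound of Kullmann and Marques-Silva from the definitions, for
their algorithm with rejected triples set to $0$. The analysis of a run consists
of Lemmas~\ref{lem:zero} and~\ref{lem:max}. The following parts of the original
argument are no longer needed:
\begin{itemize}
\item the translations $t_W$, and the identification of each query with the
  translation of a reduced input;
\item the encoding of every autarky as a solution of the translation;
\item the structure of the largest autarky variable-set of a query;
\item the maximality of the intermediate autarkies.
\end{itemize}

Example~\ref{exp:tight} concerns only $\algo$, and we do not address the lower
bounds conjectured in \cite[Section 6]{KMS15}. A concrete case of the questions
raised there is the following.

\begin{question}
  Suppose that before each call one may choose a new set of polynomially many
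  positive steering clauses over the open variables, possibly overlapping. How
  many calls are then needed in the worst case?
\end{question}

\end{document}
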